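\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{D_{\textnormal{KL}}}
\newcommand{\TV}{\textnormal{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lossorg}{\mathcal{L}_{\textnormal{org}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\oa}{\overline\alpha}
\newcommand{\pu}{p_{u^\star}}
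\allowdisplaybreaks

\title{Diffusion Controller beyond KL:\\ Exponential Weights, Sharp Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion Controller \citep{yang2026} defines the target of reward finetuning through a control problem that charges an $f$-divergence, with coefficient $\tau$, at each of $T$ denoising steps. Its main theorem gives a reward-weighted regression loss for this target when the divergence is Kullback--Leibler (KL). For other divergences, that loss fits the solution of a different, trajectory-level problem. We extend the guarantee to general smooth $f$, under a growth condition. The right weight is $\exp(r/(\tau f''(1)))$, so it depends on the divergence only through $f''(1)$. For Lipschitz rewards and scores, and noise schedules of mesh $\Ocal(1/T)$, the distribution fitted with this weight is within KL divergence $\Ocal(1/T^2)$ of the target. The bound is non-asymptotic, has no explicit dependence on the dimension, and vanishes for KL regularization. The rate is optimal: on a two-dimensional Gaussian model, for every $\alpha$-divergence with $\alpha>1$, every weight that is a function of the reward has error $\Omega(1/T^2)$. On the same model, the error of the previously proposed weight does not tend to zero. We also prove consistency of the exponential weight for rewards that are only bounded and measurable.
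\end{abstract}

\section{Introduction}
A pretrained diffusion model \citep{ho2020} is often finetuned to increase a reward on its final sample. Reinforcement learning (RL) methods do this by treating denoising as a sequential decision problem, usually with a penalty for leaving the pretrained transitions \citep{black2023,fan2023,uehara2024}. The Diffusion Controller (DiffCon) framework of \citet{yang2026} formulates the problem as a generalized linearly-solvable MDP (LS-MDP) \citep{todorov2006}, with an arbitrary $f$-divergence as the per-step penalty. The target of finetuning is the terminal distribution $\pu$ under the optimal control.

The main theorem of that paper \citep[Theorem~1]{yang2026} concerns the reward-weighted loss (RWL), which runs ordinary denoising regression on pretrained samples weighted by a function of their reward. Under KL, exponential weights recover the score of $\pu$ exactly. For other $f$, the theorem gives a weight $w_f$ that is exact when the divergence is charged once, on the whole trajectory. The authors point out that this is generally a different problem, and offer the loss as a surrogate. This leaves open what $\pu$ is for general $f$, and how well any reward weighting can learn it.

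\subsection{Our contribution}
We answer both questions for samplers with small steps. Put $\lambda=\tau f''(1)$, and let $p_\lambda$ be the pretrained output distribution tilted by $e^{r/\lambda}$.

{\bf i)} Theorem~\ref{thm:main} bounds $\KL(\pu\|p_\lambda)$ for every smooth $f$ that satisfies a growth condition. It uses only Lipschitz bounds on the reward and on the reverse means, and its constants are universal. For schedules of mesh $\Ocal(1/T)$, it gives KL error $\Ocal(T^{-2})$ and excess denoising loss $\Ocal((d+\log T)T^{-2})$. For KL regularization both bounds are zero, as in the theorem of Yang et al.

{\bf ii)} Theorem~\ref{thm:lower} shows that no reward weighting improves on the rate $T^{-2}$ in general, even if it is chosen with full knowledge of the model. It also shows that $w_f$ can miss $\pu$ by a constant in total variation, however many steps are used.

{\bf iii)} Theorem~\ref{thm:rough} gives a weaker bound that needs no regularity of the reward or of the transition kernels. It implies that the exponential weight is consistent for discontinuous rewards, such as binary verifiers.

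\subsection{Related work}
\paragraph{Reward weighting and $f$-divergences.}
Exponentially weighted denoising losses for KL-regularized problems appear in \citet{uehara2024} and \citet{ma2025}. \citet{tang2024} studies diffusion finetuning with an $f$-divergence on the terminal distribution. Weights built from $(f')^{-1}$ are developed further by \citet{ma2026}, \citet{li2026} and \citet{bobrin2026}. These weights solve problems that charge the $f$-divergence once per generated sample. To our knowledge, no guarantee for the per-step target $\pu$ was known beyond KL.

\paragraph{Divergences under small perturbations.}
The closest precedent is in decision theory. \citet{skiadas2013} shows that, for small Brownian risks, a smooth divergence certainty equivalent is approximately an expected-utility one, so that it yields no new continuous-time recursive utility. The principle that the shape of $f$ disappears in a Brownian limit is due to that work. See also \citet{stadje2010} on limits of iterated risk measures, and \citet{belousov2018} on high-temperature policy updates. Those results concern values or single updates. Ours concern the terminal distribution of the optimally controlled chain, at a finite number of steps and with the optimal rate.

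\paragraph{Weak approximation.}
Terminal distributions often converge faster than trajectories, as \citet{bally1996} show for Euler schemes with smooth coefficients. We need such a gain under Lipschitz assumptions and without dimension factors. Our proof uses a discrete form of the $L^2$-regularity estimate of \citet{zhang2004}, and an integration by parts in the manner of \citet{bismut1984}. The idea of integrating only part of a derivative by parts, and controlling the residual, appears in \citet{hairer2006}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\Lip$ for the Lipschitz constant, and $[T]=\{1,\dots,T\}$. Total variation is $\TV$, and $\chi^2(p\|q)=\EE_q(dp/dq-1)^2$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\section{Preliminaries}\label{sec:prelim}
We use the indexing of \citet{yang2026}, in which $x_1$ is noise and $x_T$ is the sample. We fix the condition (for example, the prompt) and omit it. The control problem and the losses separate over conditions, so our upper bounds can be averaged over them.

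\paragraph{Diffusion models.}
Given $\beta_t\in(0,1)$ for $t\in[T-1]$, let $\alpha_t=1-\beta_t$ and $\oa_t=\prod_{i=t}^{T-1}\alpha_i$. Set $\oa_T=1$ and $\oa_0=0$. The pretrained sampler on $\RR^d$ is
\begin{align}\label{eq:sampler}
x_{t+1}=\mu_t(x_t)+\sigma_t\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}\sim\Ncal(0,I_d),\qquad t=0,\dots,T-1,
\end{align}
where $x_0=\emptyset$, $\mu_0=0$ and $\sigma_0=1$. For a pretrained noise predictor $\epsilon_0$ and $t\in[T-1]$, the DDPM coefficients are
\begin{align}\label{eq:ddpm}
\mu_t(x)=\frac{1}{\sqrt{\alpha_t}}\Big(x-\frac{\beta_t}{\sqrt{1-\oa_t}}\epsilon_0(x,t)\Big),\qquad \sigma_t^2=\frac{\beta_t(1-\oa_{t+1})}{1-\oa_t}.
\end{align}
Theorem~\ref{thm:main} allows any sampler \eqref{eq:sampler} with $\sigma_t>0$ for $t\leq T-2$ and $\sigma_{T-1}\geq0$. Let $P_0$ be its trajectory distribution and $p_{0,T}$ the distribution of $x_T$. We write $\EE^0_t$ for expectation over one pretrained transition from $x_t$.

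\paragraph{The generalized LS-MDP.}
A control multiplies the $t$-th transition by a density $\zeta_t(x_t,x_{t+1})=e^{u_t}\geq0$ with $\EE_t^0\zeta_t=1$. We allow $u_t=-\infty$. Given a reward $r$ and $\tau>0$, the objective is the expectation of $r(x_T)-\tau\sum_t\EE_t^0f(\zeta_t)$ under the controlled chain. Let $P^\star$ be the optimal trajectory distribution and $\pu$ its terminal marginal.

Throughout, $f\in C^4(0,\infty)$, $f''>0$, $f(1)=0$ and $f(0)=f(0+)$. Define
\begin{align}\label{eq:defs}
\lambda\coloneqq\tau f''(1),\qquad \bar f(s)\coloneqq\frac{f(s)-f'(1)(s-1)}{f''(1)},\qquad G\coloneqq(\bar f')^{-1},
\end{align}
where $G=0$ below the range of $\bar f'$ and $G=\infty$ above it. Then $G(0)=G'(0)=1$. The optimal values, divided by $\lambda$, satisfy
\begin{align}\label{eq:bellman}
V_T=r/\lambda,\qquad V_t(x_t)=\sup_{\zeta\geq0,\ \EE^0_t\zeta=1}\EE_t^0\big[\zeta V_{t+1}(x_{t+1})-\bar f(\zeta)\big].
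\end{align}
We use the standard dual solution \citep{bental2007}. Whenever $G(y)<\infty$, the function $s\mapsto sy-\bar f(s)$ has the unique maximizer $G(y)$ on $[0,\infty)$, and its maximum is $\int_0^yG$. Hence, if a baseline $b$ satisfies $\EE_t^0G(V_{t+1}-b)=1$, then
\begin{align}\label{eq:dual}
\zeta_t^\star=G(V_{t+1}-b),\qquad V_t=b+\EE_t^0\int_0^{V_{t+1}-b}G(y)\,dy,
\end{align}
provided the last expectation is finite. The optimal density is then unique, and so is $b$.

\paragraph{Reward-weighted losses.}
Let $t$ be uniform on $[T-1]$, let $\xi\sim\Ncal(0,I_d)$, and put $y=\sqrt{\oa_t}x_T+\sqrt{1-\oa_t}\xi$. For a distribution $p$, and a measurable $w\geq0$ with $0<\EE_{p_{0,T}}w(r)<\infty$, define
\begin{align*}
\lossorg(\epsilon;p)\coloneqq\tfrac12\EE_{x_T\sim p}|\xi-\epsilon(y,t)|^2,\qquad
\mathcal L_w(\epsilon)\coloneqq\tfrac12\EE_{x_T\sim p_{0,T}}\big[w(r(x_T))\,|\xi-\epsilon(y,t)|^2\big].
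\end{align*}
The loss $\mathcal L_w$ is a multiple of $\lossorg(\cdot;p_w)$, where $p_w\propto w(r)p_{0,T}$. Its minimizer is therefore $\epsilon_w(y,t)=\EE_{p_w}[\xi\,|\,y,t]$.

In this notation, Theorem~1 of \citet{yang2026} takes $w_f(r)=G(r/\lambda-b)$, with $b$ chosen so that $\EE_{p_{0,T}}w_f=1$. It identifies $p_{w_f}$ with the terminal marginal $\widetilde p^\star$ of the maximizer of $\EE_Pr-\tau D_f(P\|P_0)$, and shows that $\widetilde p^\star=\pu$ when $D_f=\KL$.

\section{Reward-weighted Loss under General $f$-Divergences}\label{sec:main}

\subsection{Framework}
\paragraph{Our goal.}
We look for a weight $w$ that makes both $\KL(\pu\|p_w)$ and the excess loss
\begin{align*}
\mathcal E(\epsilon_w)\coloneqq\lossorg(\epsilon_w;\pu)-\min_\epsilon\lossorg(\epsilon;\pu)=\tfrac12\EE_{x_T\sim\pu}|\epsilon_w(y,t)-\epsilon^\star(y,t)|^2
\end{align*}
small. Here $\epsilon^\star$ minimizes $\lossorg(\cdot;\pu)$, so it is the score function that DiffCon sets out to learn.

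Our first assumption measures how far $f$ is from KL, for which $G=\exp$. Let
\begin{align*}
B\coloneqq(\sup r-\inf r)/\lambda\in[0,\infty],\qquad \gamma\coloneqq G''(0)-1=-1-f'''(1)/f''(1).
\end{align*}
\begin{assumption}[divergence]\label{as:f}
There is a finite $\kappa\geq|\gamma|$ such that $|G(y)-e^y-\gamma y^2/2|\leq\kappa|y|^3e^{y^2}$ for all real $y$ with $|y|\leq B$.
\end{assumption}
Since $G$ is $C^3$ near $0$, this restricts only the growth of $G$. It holds whenever $B<\bar f'(\infty)$. It holds for every $B\leq\infty$ if $\liminf_{s\to\infty}f'(s)/\log s>0$, which covers all $\alpha$-divergences with $\alpha\geq1$. For these, $\gamma=1-\alpha$, and one can take $\kappa=C(\alpha-1)$ when $1\leq\alpha\leq2$ (Appendix~\ref{app:details}).

\begin{assumption}[model and reward]\label{as:lip}
There are $L_1,\dots,L_T>0$ such that $\Lip(r)\leq L_T$ and $L_{t+1}\Lip(\mu_t)\leq L_t$ for $t\in[T-1]$.
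\end{assumption}
Such numbers exist whenever $r$ and the $\mu_t$ are Lipschitz. We measure the influence of the noise at step $t$ on the scaled reward by $a_t$, where
\begin{align}\label{eq:influence}
a_t\coloneqq\frac{\sigma_tL_{t+1}}{\lambda},\qquad a\coloneqq\max_{0\leq t<T}a_t,\qquad S\coloneqq\sum_{t=0}^{T-1}a_t^2.
\end{align}

\subsection{Exponential Weighting}
Write $p_\lambda$ and $\epsilon_\lambda$ for $p_w$ and $\epsilon_w$ under the weight
\begin{align}\label{eq:weight}
w(r)=\exp\Big(\frac{r}{\tau f''(1)}\Big).
\end{align}

\begin{theorem}[reward-weighted loss for general $f$]\label{thm:main}
There are universal constants $c_0,C>0$ with the following property. Suppose that Assumptions~\ref{as:f} and~\ref{as:lip} hold, and that $(1+\kappa)^2(1+S)a^2\leq c_0$. Let $\rho\coloneqq\kappa(1+\kappa)(1+S)a^2$. Then
\begin{align}\label{eq:main}
\KL(\pu\,\|\,p_\lambda)\leq C\rho^2,\qquad \mathcal E(\epsilon_\lambda)\leq C\rho^2\Big(d+\log\frac1\rho\Big),
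\end{align}
where both bounds are read as $0$ if $\rho=0$.
\end{theorem}
We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. For KL we have $\kappa=0$, and so $\epsilon_\lambda=\epsilon^\star$. For other $f$ some small-step condition is needed, because a sampler with only one random step has $\pu=\widetilde p^\star$.

The proof compares $P^\star$ with a chain that uses the same value functions but tilts each transition exponentially. The leading term of the density ratio is a martingale, whose $L^2$ norm is of order $T^{-1/2}$ for steps of equal influence. The main work is to show that its conditional expectation given the final sample is only of order $T^{-1}$. For DDPM samplers, the result reads as follows.

\begin{corollary}[DDPM]\label{cor:ddpm}
Let Assumption~\ref{as:f} hold, let $r$ be $L$-Lipschitz with $L>0$, and use the coefficients \eqref{eq:ddpm}. Suppose that
\begin{align}\label{eq:score}
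\Lip\Big(x\mapsto x-\frac{\epsilon_0(x,t)}{\sqrt{1-\oa_t}}\Big)\leq K_0\oa_t,\qquad t\in[T-1].
\end{align}
Put $h\coloneqq\max_{0\leq t<T}(\oa_{t+1}-\oa_t)$ and $S_0\coloneqq(Le^{K_0}/\lambda)^2$. Then Assumption~\ref{as:lip} holds with $S\leq S_0$ and $a^2\leq S_0h$. In particular, if $h=\Ocal(1/T)$ and $\kappa,S_0$ are fixed, then, uniformly in $d$,
\begin{align*}
\KL(\pu\,\|\,p_\lambda)=\Ocal(T^{-2}),\qquad \mathcal E(\epsilon_\lambda)=\Ocal\big((d+\log T)T^{-2}\big).
\end{align*}
\end{corollary}
The schedules $\oa_t=t/T$ and $\oa_t=\sin^2(\pi t/(2T))$ both have $h=\Ocal(1/T)$. Condition \eqref{eq:score} does not require $\epsilon_0$ to be accurate. It holds, for example, for the exact predictor of any Gaussian smoothing of a compactly supported distribution. Appendix~\ref{app:details} verifies this and proves the corollary.

\subsection{Lower Bounds}
One might hope to cancel the error by adjusting the weight. This already fails for Gaussian data and a linear reward, because the optimal control changes the distribution in directions that the reward does not see.

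\begin{theorem}[limits of reward weighting]\label{thm:lower}
Let $f$ satisfy Assumption~\ref{as:f} with $B=\infty$. Take $d=2$, $\oa_t=t/T$ and $r(x)=\lambda(x^{(1)}+x^{(2)})$. Use the coefficients \eqref{eq:ddpm} with the exact noise predictor for the data distribution $\Ncal(0,\diag(1,2))$. Then Corollary~\ref{cor:ddpm} applies with $K_0=1$, and the following hold.
\begin{enumerate}
\item[(i)] If $\gamma\neq0$, then, with infima over all weights $w$ (which may depend on $T$),
\begin{align*}
\liminf_{T\to\infty}\,T^2\inf_w\KL(\pu\,\|\,p_w)\geq\frac{\gamma^2}{324},\qquad \liminf_{T\to\infty}\,T^2\inf_w\mathcal E(\epsilon_w)>0.
\end{align*}
\item[(ii)] If $D_f$ is not a multiple of $\KL$ and the baselines defining $w_f$ exist, then $\liminf_{T\to\infty}\TV(\pu,p_{w_f})>0$.
\end{enumerate}
\end{theorem}
We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. Both parts apply to every $\alpha$-divergence with $\alpha>1$. Thus the rate in $T$ in Corollary~\ref{cor:ddpm} is optimal for the KL error, and optimal up to a logarithm for the excess loss.

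\paragraph{Relationship to existing RWL guarantees.}
Theorem~\ref{thm:lower} does not contradict \citet{yang2026}, since $w_f$ is exact for the trajectory-level problem. It confirms and quantifies their remark that an exact reward weighting for $\pu$ is generally unavailable. It also shows that, when the target is $\pu$, replacing the polynomial weight of an $\alpha$-divergence by \eqref{eq:weight} can reduce the KL error from $\Omega(1)$ to $\Theta(T^{-2})$. The weight \eqref{eq:weight} needs neither a baseline nor a value function.

\section{Rewards and Kernels without Regularity}\label{sec:rough}
The influences \eqref{eq:influence} are not defined for a discontinuous reward. We replace them by the increments of a martingale of the pretrained chain:
\begin{align*}
Z_t\coloneqq\EE_{P_0}\big[e^{(r(x_T)-\sup r)/\lambda}\,\big|\,x_t\big],\qquad \Xi\coloneqq\sum_{t=0}^{T-1}\EE_{P_0}|Z_{t+1}-Z_t|^3.
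\end{align*}

\begin{theorem}[measurable rewards]\label{thm:rough}
Let $P_0$ be any Markov chain started at $x_0=\emptyset$, and let $r$ be bounded and measurable with $B<\bar f'(\infty)$. There are $c',C'>0$, depending only on $f$ and $B$, such that
\begin{align*}
\KL(\pu\,\|\,p_\lambda)\leq C'\,\Xi^{c'}.
\end{align*}
Moreover, take DDPM samplers that satisfy \eqref{eq:score} with fixed $d$ and $K_0$, such that $h\to0$ and $p_{0,T}$ converges in total variation. Then $\KL(\pu\|p_\lambda)\to0$ for every fixed reward $r$ as above.
\end{theorem}
We prove Theorem~\ref{thm:rough} in Appendix~\ref{app:rough}.

\section{Conclusion}
When the denoising steps are small, a smooth per-step $f$-divergence acts on the generated distribution as KL regularization with coefficient $\tau f''(1)$. Exponentially weighted regression therefore learns the DiffCon target for general $f$, at a rate that no reward weighting improves in general.

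Our guarantees concern population minimizers. The factor $S_0$ is exponential in $K_0$, so the bound may be uninformative for a large network with few steps. We do not know whether the dependence on $S$ in Theorem~\ref{thm:main} is optimal, or whether the logarithm in the excess loss can be removed.

\appendix

\section{Additional Details on the Assumptions}\label{app:details}

\paragraph{$\alpha$-divergences.}
Here $f''(s)=s^{\alpha-2}$. Let $\theta=\alpha-1\in(0,1]$, so that $G(y)=[1+\theta y]_+^{1/\theta}$ and $\gamma=-\theta$. If $|\theta y|\leq1/2$, then $G(y)=e^{y-u}$, where $0\leq u\leq\theta y^2$ and $|u-\theta y^2/2|\leq C\theta^2|y|^3$. Hence
\begin{align*}
|G(y)-e^y+\theta y^2/2|\leq e^yu^2/2+e^y|u-\theta y^2/2|+|e^y-1|\theta y^2/2\leq C\theta|y|^3e^{|y|}.
\end{align*}
If $|\theta y|>1/2$, the same final bound follows from $0\leq G(y)\leq e^y$ and $|y|>1/2$. Since $|y|\leq y^2+1/4$, we may take $\kappa=C\theta$.

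\paragraph{Proof of Corollary~\ref{cor:ddpm}.}
The map $\mu_t$ is $\sqrt{\alpha_t}x$ plus $\beta_t/\sqrt{\alpha_t}$ times the map in \eqref{eq:score}. Since $\beta_t\oa_{t+1}=\oa_{t+1}-\oa_t$, we get
\begin{align*}
\Lip(\mu_t)\leq\sqrt{\alpha_t}\big(1+K_0(\oa_{t+1}-\oa_t)\big).
\end{align*}
So Assumption~\ref{as:lip} holds with $L_t=L\sqrt{\oa_t}\,e^{K_0(1-\oa_t)}$. We have $\sigma_0=1$ and $\sigma_t^2\leq\beta_t$ for $t\geq1$. Hence $a_t^2\leq S_0(\oa_{t+1}-\oa_t)$ for all $t\geq0$, and the claims follow from Theorem~\ref{thm:main}.\qed

\paragraph{An example for \eqref{eq:score}.}
Let the data be $X+s\xi'$, where $|X|\leq R$, $s>0$, and $\xi'$ is an independent standard Gaussian. Put $\nu_t=1+\oa_t(s^2-1)\geq\min\{1,s^2\}$. For the exact predictor, the map in \eqref{eq:score} is $x+\nabla\log q_t(x)$, where $q_t$ is the density of $\sqrt{\oa_t}X+\sqrt{\nu_t}\xi$. Its Jacobian is $(1-\nu_t^{-1})I_d+\oa_t\nu_t^{-2}\Cov(X|x)$, which has norm at most $\oa_t(|s^2-1|/\nu_t+R^2/\nu_t^2)$.

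\section{Missing Proofs}

\paragraph{Notation and standard facts.}
We write $\sN$ for the standard Gaussian measure on $\RR^d$, and $\sN g$ for the integral of $g$. The following can be found in \citet[Chapters 3--5]{blm2013}.
\begin{itemize}
\item Gaussian concentration: $\sN e^{s(g-\sN g)}\leq e^{s^2\Lip(g)^2/2}$ for all $s\in\RR$.
\item The Poincar\'e and log-Sobolev inequalities: $\Var_\sN(g)\leq\sN|\nabla g|^2$ and $\Ent_\sN(g^2)\leq2\sN|\nabla g|^2$.
\item The entropy inequality: $\EE_Pg\leq\KL(P\|Q)+\log\EE_Qe^g$.
\item Pinsker's inequality: $2\TV(P,Q)^2\leq\KL(P\|Q)$.
\end{itemize}
We also use Khasminskii's lemma. For a finite adapted sequence $Y_t\geq0$, with $\EE_t$ denoting expectation given the past up to time $t$,
\begin{align}\label{eq:khas}
\EE_t\sum_{s\geq t}Y_s\leq K\ \text{ for all }t\quad\Longrightarrow\quad\EE\exp\Big(\frac1{2K}\sum_tY_t\Big)\leq2.
\end{align}
Indeed, $(\sum_tY_t)^j\leq j!\sum_{t_1\leq\dots\leq t_j}Y_{t_1}\cdots Y_{t_j}$, and successive conditioning bounds the mean of the right side by $j!K^j$.

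\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: normalize the chain and analyze one transition.}
If $\sigma_{T-1}>0$, let $n=T$. Otherwise let $n=T-1$. In the second case the last transition is deterministic and cannot be controlled, and $V_n=r\circ\mu_{T-1}/\lambda$. In both cases $x_T$ is a function of $x_n$. By data processing, it suffices to prove the KL bound for the distributions of $x_n$. In Steps 1--4, $\pu$ and $p_\lambda$ denote these distributions.

Replace $x_t$ by $L_tx_t/\lambda$. The pretrained chain becomes
\begin{align*}
x_{t+1}=m_t+a_t\xi_t,\qquad m_t=\mu_t(x_t),\qquad 0\leq t<n,
\end{align*}
where $a_t>0$, and $V_n$ and all the rescaled maps $\mu_t$ are $1$-Lipschitz. Sums over $t$ now run over $0\leq t<n$. Define
\begin{align*}
\Tcal(F)\coloneqq\sup\big\{\sN[\zeta F-\bar f(\zeta)]:\ \zeta\geq0,\ \sN\zeta=1\big\},\qquad F_t(\xi)\coloneqq V_{t+1}(m_t+a_t\xi),
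\end{align*}
so that $V_t(x_t)=\Tcal(F_t)$. The functional $\Tcal$ is monotone, commutes with adding constants, and vanishes at $0$. By backward induction, every $V_t$ is $1$-Lipschitz and satisfies $\sup V_t-\inf V_t\leq B$.

\begin{lemma}[one transition]\label{lem:step}
There is a universal $c_1>0$ with the following property. Let Assumption~\ref{as:f} hold. Let $F:\RR^d\to\RR$ be $a$-Lipschitz, where $0<(1+\kappa)a\leq c_1$ and $\sup F-\inf F\leq B$. Let $\sK$ be the probability measure proportional to $e^F\sN$, and let $\|\cdot\|$ be the norm of $L^2(\sK)$. Put
\begin{align*}
\hat\xi=\xi-\sK\xi,\qquad g=\sK\nabla F,\qquad\Omega=\|\nabla F-g\|,\qquad\ell=g\cdot\hat\xi.
\end{align*}
\begin{enumerate}
\item[(i)] For every unit vector $e$, $\|e\cdot\hat\xi\|\leq2$ and $\|(e\cdot\hat\xi)^2\|\leq C$.
\item[(ii)] The supremum $\Tcal(F)$ has a unique maximizer $\zeta$. Writing $\zeta\sN=(1+\delta)\sK$, we have
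\begin{align*}
\|\delta\|\leq C\kappa a^2,\qquad\Big\|\delta-\frac\gamma2(\ell^2-\sK\ell^2)\Big\|\leq C\kappa\big(a\Omega+(1+\kappa)a^3\big).
\end{align*}
\item[(iii)] $|\Tcal(F)-\log\sN e^F|\leq C\kappa\big(a^2\Omega+(1+\kappa)a^4\big)$.
\end{enumerate}
\end{lemma}
We prove Lemma~\ref{lem:step} in Appendix~\ref{app:step}. If $c_0\leq c_1^2$, it applies to each $F_t$ with $a_t$ in place of $a$.

Let $\widehat P$ be the chain whose $t$-th transition is the pretrained one tilted by $e^{V_{t+1}}$, and let $\hat p$ be its distribution of $x_n$. In Steps 1--4 and in Appendix~\ref{app:cancel}, the symbols $\EE$, $\EE_t$ and $\|\cdot\|$ denote expectation, expectation given $x_{0:t}$, and the $L^2$ norm, all under $\widehat P$. Let $\delta_t$ and $\ell_t$ be the functions of Lemma~\ref{lem:step} for $F_t$, evaluated at $\xi_t$. Then
\begin{align}\label{eq:ratio}
\frac{dP^\star}{d\widehat P}=\prod_t(1+\delta_t),\qquad\EE_t\delta_t=0,\qquad\EE_t\delta_t^2\leq\eta_t^2,\quad\text{where }\eta_t\coloneqq C\kappa a_t^2.
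\end{align}
Since $\rho\leq c_0$, for small $c_0$ we have
\begin{align}\label{eq:D}
D\coloneqq\sum_t\eta_t^2\leq C\kappa^2Sa^2\leq C\rho\leq\tfrac14.
\end{align}

\paragraph{Step 2: bound the fluctuations of the value gradient.}
Each $x_t$ with $t\geq1$ has a Lebesgue density. By Rademacher's theorem, $v_t\coloneqq\nabla V_t(x_t)$ and the Jacobian $J_t\coloneqq\nabla\mu_t(x_t)$ exist almost surely, and both have norm at most $1$. Set $v_0=0$ and $J_0=0$, and define
\begin{align*}
\bar v_t\coloneqq\EE_tv_{t+1},\qquad\omega_t^2\coloneqq\EE_t|v_{t+1}-\bar v_t|^2\leq1,\qquad\iota_t\coloneqq\EE_t[\delta_t(v_{t+1}-\bar v_t)],\qquad\hat\xi_t\coloneqq\xi_t-\EE_t\xi_t.
\end{align*}
In Lemma~\ref{lem:step}, $F_t$ has $\Omega=a_t\omega_t$ and $\ell_t=a_t\bar v_t\cdot\hat\xi_t$.

Fix the density $\zeta(\xi)$ that is optimal at $x_t$. The function
$x\mapsto\sN[\zeta V_{t+1}(\mu_t(x)+a_t\xi)-\bar f(\zeta)]$
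lies below $V_t$ and equals it at $x_t$. By dominated convergence, it is differentiable wherever $\mu_t$ is. The two gradients therefore agree at $x_t$ almost surely, which gives
\begin{align}\label{eq:adjoint}
v_t=J_t^\top\EE_t[(1+\delta_t)v_{t+1}]=J_t^\top(\bar v_t+\iota_t),\qquad|\bar v_t+\iota_t|\leq1,\qquad|\iota_t|\leq\eta_t\omega_t.
\end{align}
This also holds for $t=0$. It follows that
\begin{align*}
|v_t|^2\leq|\bar v_t+\iota_t|^2\leq|\bar v_t|^2+2|\iota_t|\leq\EE_t|v_{t+1}|^2-\tfrac12\omega_t^2+2\eta_t^2.
\end{align*}
Telescoping, and then using \eqref{eq:D} and Cauchy--Schwarz, we obtain
\begin{align}\label{eq:energy}
\EE_t\sum_{s\geq t}\omega_s^2\leq2+4D\leq3\ \text{ for all }t,\qquad\sum_t\EE|\iota_t|\leq\sqrt{3D}\leq1.
\end{align}

\paragraph{Step 3: compare $\hat p$ with $p_\lambda$.}
Let $A=\sum_t(\Tcal(F_t)-\log\sN e^{F_t})$. Multiplying the transition densities gives
\begin{align*}
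\frac{d\widehat P}{dP_0}=\prod_t\frac{e^{V_{t+1}(x_{t+1})}}{\sN e^{F_t}}=\exp\big(V_n(x_n)-V_0+A\big).
\end{align*}
So the tilted trajectory distribution $P_\lambda\propto e^{V_n(x_n)}P_0$ satisfies $dP_\lambda/d\widehat P=e^{-A}/\EE e^{-A}$. Put $Y=\sum_t\omega_t^2$. Lemma~\ref{lem:step}(iii) and Cauchy--Schwarz give
\begin{align*}
|A|\leq C\kappa\sum_t\big(a_t^3\omega_t+(1+\kappa)a_t^4\big)\leq C\rho(1+\sqrt Y).
\end{align*}
By \eqref{eq:khas} and \eqref{eq:energy}, $\EE e^{Y/6}\leq2$. Hence $\EE\cosh A\leq1+\EE[A^2e^{|A|}]\leq1+C\rho^2$. By data processing and the AM--GM inequality,
\begin{align}\label{eq:chi1}
1+\chi^2(\hat p\,\|\,p_\lambda)\leq1+\chi^2(\widehat P\,\|\,P_\lambda)=\EE e^A\,\EE e^{-A}\leq(\EE\cosh A)^2\leq1+C\rho^2.
\end{align}

\paragraph{Step 4: compare $\pu$ with $\hat p$.}
Let $\Lambda_t=\prod_{s<t}(1+\delta_s)$. By \eqref{eq:ratio}, $\|\Lambda_t-1\|^2\leq e^D-1\leq2D$. Orthogonality of martingale differences gives
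\begin{align}\label{eq:rem1}
\Big\|\Lambda_n-1-\sum_t\delta_t\Big\|^2=\sum_t\|(\Lambda_t-1)\delta_t\|^2\leq2D^2\leq C\rho^2.
\end{align}
Define $N\coloneqq\sum_t(\ell_t^2-\EE_t\ell_t^2)$. By orthogonality, Lemma~\ref{lem:step}(ii) and \eqref{eq:energy},
\begin{align}\label{eq:rem2}
\Big\|\sum_t\delta_t-\frac\gamma2N\Big\|^2\leq C\kappa^2\sum_t\big(a_t^4\EE\omega_t^2+(1+\kappa)^2a_t^6\big)\leq C\rho^2.
\end{align}
The norm of $N$ can be of order $a\sqrt S$, which is too large. The next lemma shows that most of $N$ is invisible at the final time.

\begin{lemma}[cancellation at the final time]\label{lem:cancel}
$\big\|\EE[N\,|\,x_n]\big\|\leq C\sqrt{1+\kappa}\,(1+S)a^2$.
\end{lemma}
We prove Lemma~\ref{lem:cancel} in Appendix~\ref{app:cancel}. Together with \eqref{eq:rem1}, \eqref{eq:rem2} and $|\gamma|\leq\kappa$, it yields
\begin{align*}
\KL(\pu\,\|\,\hat p)\leq\chi^2(\pu\,\|\,\hat p)=\big\|\EE[\Lambda_n-1\,|\,x_n]\big\|^2\leq C\rho^2.
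\end{align*}
The entropy inequality and \eqref{eq:chi1} now give the first bound in \eqref{eq:main}:
\begin{align*}
\KL(\pu\|p_\lambda)=\KL(\pu\|\hat p)+\EE_{\pu}\log\frac{d\hat p}{dp_\lambda}\leq2\KL(\pu\|\hat p)+\log\big(1+\chi^2(\hat p\|p_\lambda)\big)\leq C\rho^2.
\end{align*}

\paragraph{Step 5: pass to the denoising loss.}
Return to the original variables, and let $k=C\rho^2$ be the bound just proved. If $k=0$, there is nothing left to show. Otherwise $0<k\leq1/2$ for small $c_0$. Fix $t$, and let $P$ and $Q$ be the joint distributions of $(y,\xi)$ when $x_T\sim\pu$ and $x_T\sim p_\lambda$, respectively. Then $\KL(P\|Q)\leq k$, and $\xi$ is standard Gaussian under both.

Put $M=8\log(2^d/k)$, $\xi'=\xi\mathbf 1\{|\xi|^2\leq M\}$ and $\xi''=\xi-\xi'$. Pinsker's inequality given $y$, followed by the chain rule, gives
\begin{align*}
\EE_P\big|\EE_P[\xi'|y]-\EE_Q[\xi'|y]\big|^2\leq2Mk.
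\end{align*}
Next, $\sN e^{|\xi''|^2/4}\leq1+e^{-M/8}\sN e^{3|\xi|^2/8}=1+k$. Hence $\EE_P|\EE_P[\xi''|y]|^2\leq\sN|\xi''|^2\leq4k$. The entropy inequality and Jensen's inequality give
\begin{align*}
\EE_P\big|\EE_Q[\xi''|y]\big|^2\leq4\big(k+\log\sN e^{|\xi''|^2/4}\big)\leq8k.
\end{align*}
Thus $\EE_P|\epsilon^\star(y,t)-\epsilon_\lambda(y,t)|^2\leq3(2M+12)k$. Averaging over $t$ proves the second bound in \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: solve the pretrained chain.}
The exact predictor is $\epsilon_0(x,t)=\sqrt{1-\oa_t}\diag(1,(1+\oa_t)^{-1})x$. So \eqref{eq:score} holds with $K_0=1$, and $\mu_t(x)=\sqrt{\alpha_t}\diag\big(1,\frac{1+\oa_{t+1}}{1+\oa_t}\big)x$. Multiplying these matrices gives
\begin{align*}
x_T=\sum_{t=0}^{T-2}\sqrt{h_t}\diag(1,k_t)\xi_t,\qquad h_t\coloneqq\sigma_t^2\oa_{t+1},\qquad k_t\coloneqq\frac2{1+(t+1)/T}.
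\end{align*}
Here $h_0=1/T$, and $h_t=\frac1T(1-\frac1{T-t})$ for $t\geq1$. Thus $\sum_t|h_t-1/T|\to0$, and the sums below converge as Riemann sums. In particular, $p_{0,T}=\Ncal(0,\Sigma)$ with $\Sigma=\diag(\sum h_t,\sum h_tk_t^2)\to\diag(1,2)$.

Let $\theta=\Sigma_{22}/\Sigma_{11}\to2$, $e=(\theta,-1)^\top$ and $U=e\cdot x_T$. Since $(1,1)\Sigma e=0$, the variable $U$ is independent of $r$ under $p_{0,T}$. So under \emph{every} $p_w$ it has distribution $\Ncal(0,\nu)$, where $\nu=e^\top\Sigma e\to6$.

\paragraph{Step 2: compute the variance of $U$ under the optimal control.}
We have $r/\lambda=\sum g_t\cdot\xi_t$ and $U=\sum e_t\cdot\xi_t$, where $g_t=\sqrt{h_t}(1,k_t)^\top$ and $e_t=\sqrt{h_t}(\theta,-k_t)^\top$. Since $\Tcal$ commutes with adding constants, backward induction shows that $V_{t+1}(x_{t+1})$ equals $\sum_{s\leq t}g_s\cdot\xi_s$ plus a constant. The optimal density at step $t$ is thus the maximizer for $F(\xi)=g_t\cdot\xi$. It depends only on $\xi_t$, so the $\xi_t$ are independent under $P^\star$.

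For large $T$, apply Lemma~\ref{lem:step}(ii) with $\sK=\Ncal(g_t,I_2)$, $\Omega=0$ and $a=\Ocal(T^{-1/2})$. Centered jointly Gaussian variables satisfy $\Cov(X^2,X'^2)=2\Cov(X,X')^2$. Hence
\begin{align*}
\Var_{P^\star}(e_t\cdot\xi_t)=\sK\big[(1+\delta)(e_t\cdot\hat\xi)^2\big]-\big(\sK[\delta\,e_t\cdot\hat\xi]\big)^2=|e_t|^2+\gamma(e_t\cdot g_t)^2+\Ocal(T^{-5/2}).
\end{align*}
Now $e_t\cdot g_t=h_t(\theta-k_t^2)$ and $\int_0^1\big(2-\frac4{(1+s)^2}\big)^2ds=\frac23$. Summing over $t$ gives
\begin{align}\label{eq:var}
\Var_{P^\star}(U)-\nu=\frac{2\gamma}{3T}+o(T^{-1}).
\end{align}

\paragraph{Step 3: prove (i).}
Gaussians maximize entropy for a given variance. So any distribution with variance $s\nu$ has KL divergence at least $(s-1-\log s)/2$ from $\Ncal(0,\nu)$. By \eqref{eq:var}, the distribution of $U$ under $P^\star$ has $s=1+\gamma/(9T)+o(T^{-1})$. Data processing gives $\KL(\pu\|p_w)\geq(\gamma^2/324+o(1))T^{-2}$, uniformly in $w$.

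For the loss, fix $t$ and let $\Sigma_t=\oa_t\Sigma+(1-\oa_t)I_2$. Under $p_w$, the density $q_w$ of $y$ is proportional to the $\Ncal(0,\Sigma_t)$ density times $\EE_{p_{0,T}}[w(r)|y]$. The second factor depends only on $(1,1)\Sigma\Sigma_t^{-1}y$, so it is constant in the direction $\Sigma_te$. Since $\epsilon_w=-\sqrt{1-\oa_t}\nabla\log q_w$, we get
\begin{align*}
(\Sigma_te)\cdot\epsilon_w(y,t)=\sqrt{1-\oa_t}\;e\cdot y.
\end{align*}
Now let $x_T\sim\pu$. Since $\epsilon^\star=\EE[\xi|y]$, the covariance of $(\Sigma_te)\cdot\epsilon^\star$ with $e\cdot y$ is $\sqrt{1-\oa_t}\,e^\top\Sigma_te$. Therefore
\begin{align*}
\Cov\big((\Sigma_te)\cdot(\epsilon_w-\epsilon^\star),\,e\cdot y\big)=\sqrt{1-\oa_t}\;\oa_t\big(\Var_{P^\star}(U)-\nu\big).
\end{align*}
For large $T$, both $|\Sigma_te|$ and $\Var(e\cdot y)$ are at most $C$. By Cauchy--Schwarz and \eqref{eq:var},
$\EE|\epsilon_w-\epsilon^\star|^2\geq(1-\oa_t)\oa_t^2\gamma^2/(CT^2)$.
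Averaging over $t$ completes the proof of (i).

\paragraph{Step 4: prove (ii).}
Corollary~\ref{cor:ddpm} gives $\TV(\pu,p_\lambda)\to0$. Let $Z\sim\Ncal(0,1)$ and $s_T^2=\Sigma_{11}+\Sigma_{22}\to3$, and let $b_T$ be the baseline of $w_f$. Then
\begin{align*}
2\TV(p_{w_f},p_\lambda)=\EE\big|G(s_TZ-b_T)-e^{s_TZ-s_T^2/2}\big|.
\end{align*}
Suppose that this tends to $0$ along a subsequence. Along a further subsequence, $b_T\to b\in[-\infty,\infty]$ and $G(s_TZ-b_T)\to e^{\sqrt3Z-3/2}$ almost surely. If $b$ were infinite, the limit would lie on one side of $1$, because $G$ is monotone and $G(0)=1$. So $b$ is finite. By continuity, $G$ is then a multiple of $\exp$, and $G(0)=1$ forces $G=\exp$. This means that $\bar f'=\log$, so $D_f$ is a multiple of $\KL$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:rough}}\label{app:rough}
In this proof, $c$ and $C$ depend only on $f$ and $B$. We write $\EE^\star$ and $\EE^\lambda$ for expectation under $P^\star$ and under $P_\lambda\propto e^{r/\lambda}P_0$.

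\paragraph{Step 1: compare the two controls.}
All the $V_t$ take values in $[\inf r,\sup r]/\lambda$, and $G$ is finite and continuous on $[-B,B]$. By the intermediate value theorem, a baseline as in \eqref{eq:dual} exists in the former interval. Thus $0\leq\zeta_t^\star\leq G(B)$. The distribution $P_\lambda$ is generated by the control $\pi_t=Z_{t+1}/Z_t\in[e^{-B},e^B]$.

Let $s\in[0,G(B)]$ and $\pi\in[e^{-B},e^B]$. Taylor's formula gives
\begin{align*}
\mathcal B(s,\pi)\coloneqq\bar f(s)-\bar f(\pi)-\bar f'(\pi)(s-\pi)\geq(s-\pi)^2\int_0^{1/2}(1-u)\bar f''(\pi+u(s-\pi))\,du\geq c(s-\pi)^2.
\end{align*}
The function $g(\pi)=\bar f(\pi)-(\pi\log\pi-\pi+1)$ satisfies $g(1)=g'(1)=g''(1)=0$. Hence, by Young's inequality,
\begin{align}\label{eq:pointwise}
s\log\pi-\bar f(s)&=\pi-1-g(\pi)-g'(\pi)(s-\pi)-\mathcal B(s,\pi)\notag\\
&\leq\pi-1+C|\pi-1|^3-c(s-\pi)^2.
\end{align}
Since $\sum_t\log\pi_t-r/\lambda$ is constant, $\zeta^\star$ maximizes the controlled expectation of $\sum_t\EE_t^0[\zeta_t\log\pi_t-\bar f(\zeta_t)]$. Put $X=\sum_t\EE_t^0|\pi_t-1|^3$. By the equality in \eqref{eq:pointwise}, the control $\pi$ achieves at least $-C\EE^\lambda X$. By the inequality, $\zeta^\star$ achieves at most $C\EE^\star X-c\,\EE^\star\sum_t\EE_t^0(\zeta_t^\star-\pi_t)^2$. The chain rule and $\KL\leq\chi^2$ then give
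\begin{align}\label{eq:kX}
k\coloneqq\KL(P^\star\|P_\lambda)\leq\EE^\star\sum_t\EE_t^0\frac{(\zeta_t^\star-\pi_t)^2}{\pi_t}\leq C_1\big(\EE^\star X+\EE^\lambda X\big),
\end{align}
where $C_1$ depends only on $f$ and $B$. In particular, $k$ is finite. We also have $\EE^\lambda X\leq e^{4B}\Xi$.

\paragraph{Step 2: change measure.}
We have $\bar f(s)=\mathcal B(s,1)\geq c(s-1)^2$, and
\begin{align*}
s\log\pi=\log\pi+(s-1)\log\pi\leq\pi-1-c(\pi-1)^2+C\bar f(s).
\end{align*}
Moreover, conditionally on the past at time $t$,
\begin{align*}
\EE_t^\star\sum_{j\geq t}\EE_j^0\bar f(\zeta_j^\star)=\EE_t^\star\frac r\lambda-V_t\leq B,\qquad
\EE_t^\star\sum_{j\geq t}\EE_j^0[\zeta_j^\star\log\pi_j]=\EE_t^\star\log\frac{Z_T}{Z_t}\geq-B.
\end{align*}
Together these give $\EE_t^\star\sum_{j\geq t}\EE_j^0(\pi_j-1)^2\leq C$. Since the $\pi_j$ are bounded, \eqref{eq:khas} yields $\EE^\star e^{cX}\leq2$. So $\EE^\star(X-M)_+\leq Ce^{-cM}$ for all $M\geq0$. The entropy inequality gives
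\begin{align*}
\EE^\star\min\{X,M\}\leq\frac{k+\log\EE^\lambda e^{2C_1\min\{X,M\}}}{2C_1}\leq\frac k{2C_1}+e^{2C_1M}\EE^\lambda X.
\end{align*}
Substituting into \eqref{eq:kX}, we get $k\leq C(e^{2C_1M}\Xi+e^{-cM})$. Note that $\Xi\leq\Var_{P_0}(Z_T)\leq1/4$. Take $M=\log(1/\Xi)/(4C_1)$, or let $M\to\infty$ if $\Xi=0$. Data processing then proves the first claim.

\paragraph{Step 3: show that $\Xi\to0$.}
For bounded measurable $\psi$, let $\Xi(\psi)$ be the sum of the third absolute moments of the increments of the martingale $\EE_{P_0}[\psi(x_T)|x_t]$. Then $\Xi(\cdot)^{1/3}$ is a seminorm. If $|\psi|\leq1$, orthogonality gives $\Xi(\psi)\leq2\EE_{p_{0,T}}\psi^2$.

If $\psi$ is $L$-Lipschitz, then $\EE_{P_0}[\psi(x_T)|x_t]$ is $L_t$-Lipschitz in $x_t$, with $L_t$ as in Appendix~\ref{app:details}. Gaussian concentration gives $\Xi(\psi)\leq C\sum_t(\sigma_tL_{t+1})^3\leq C(Le^{K_0})^3\sqrt h\to0$.

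Let $p_\infty$ be the limit of $p_{0,T}$. For any $\eta>0$, some Lipschitz $\psi$ with values in $[0,1]$ is within $\eta$ of $e^{(r-\sup r)/\lambda}$ in $L^2(p_\infty)$. The two bounds above give $\limsup\Xi\leq2\eta^2$. Hence $\Xi\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
All implied constants in this proof are universal. Adding a constant to $F$, we may assume that $\sN e^F=1$. Jensen's inequality and Gaussian concentration give $-a^2/2\leq\sN F\leq0$, and show that $F/a$ is sub-Gaussian. For small $c_1$, the finitely many moments of $F/a$ and $e^{F^2}$ used below are therefore at most $C$, under both $\sN$ and $\sK$. In particular, $\sN(e^F-1)^2\leq Ca^2$, and so
\begin{align}\label{eq:swap}
|\sK X-\sN X|\leq Ca\,(\sN X^2)^{1/2}\qquad\text{for all }X\in L^2(\sN).
\end{align}
Applying this to $(e\cdot\xi)^2$ and $(e\cdot\xi)^4$ proves (i). Put $\Delta=F-\sK F$. Since $|g|\leq a$, \eqref{eq:swap} also shows that $\Delta-F$ and $\ell-g\cdot\xi$ are constants of size $\Ocal(a^2)$.

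\paragraph{Step 1: compare $\Delta$ with its linear part.}
Let $R=\Delta-\ell$, so that $\sK R=0$ and $\|\nabla R\|=\Omega$. Choose $s\in\RR$ with $\sN[(R-s)e^{F/2}]=0$. The Poincar\'e inequality for $(R-s)e^{F/2}$ gives $\|R-s\|\leq\Omega+\frac a2\|R-s\|$. Hence $\|R\|\leq\|R-s\|\leq2\Omega$.

The function $\psi=Re^{F/2}$ thus satisfies $\sN\psi^2\leq4\Omega^2$ and $\sN|\nabla\psi|^2\leq4\Omega^2$. The function $X=(\Delta+\ell)/a$ is $2$-Lipschitz with $|\sN X|\leq C$, so $\sN e^{X^2/32}\leq C$. The entropy and log-Sobolev inequalities give
\begin{align*}
\tfrac1{32}\sN[\psi^2X^2]\leq\Ent_\sN(\psi^2)+\sN\psi^2\cdot\log\sN e^{X^2/32}\leq C\Omega^2.
\end{align*}
Note that $\Delta^2-\ell^2=aRX$ and $\Delta^3-\ell^3=R(\Delta^2+\Delta\ell+\ell^2)$. Also $\sK\ell^3=\Ocal(a^4)$, by \eqref{eq:swap} and $\sN(g\cdot\xi)^3=0$. We conclude that
\begin{align}\label{eq:linear}
\|\Delta^2-\ell^2\|\leq Ca\Omega,\qquad|\sK\Delta^3|\leq C(a^2\Omega+a^4).
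\end{align}

\paragraph{Step 2: locate the baseline.}
The interval $\mathcal I=[\inf F,\sup F]\cap[-a,a]$ contains $0$. For $b\in\mathcal I$ we have $|F-b|\leq B$, so Assumption~\ref{as:f} gives
\begin{align*}
\sN G(F-b)=e^{-b}+\Ocal(\kappa a^2).
\end{align*}
The left side is continuous in $b$ by dominated convergence. At the left endpoint of $\mathcal I$ it is at least $1$: either $F-b\geq0$, or $b=-a$ and $e^a-C\kappa a^2\geq1$. In the same way, it is at most $1$ at the right endpoint. So some $b\in\mathcal I$ satisfies $\sN G(F-b)=1$, and this $b$ is $\Ocal(\kappa a^2)$. By \eqref{eq:dual}, $\zeta=G(F-b)$ is the unique maximizer. Moreover, $(F-b)-\Delta$ is a constant of size $\Ocal((1+\kappa)a^2)$.

\paragraph{Step 3: expand the density and the value.}
Let $q=G-\exp$. Then $\delta=e^{-b}-1+e^{-F}q(F-b)$, which has norm $\Ocal(\kappa a^2)$. Assumption~\ref{as:f} and Step~2 give
\begin{align*}
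\Big\|e^{-F}q(F-b)-\frac\gamma2\Delta^2\Big\|\leq C\kappa(1+\kappa)a^3.
\end{align*}
Subtract $\sK$-means, recalling that $\sK\delta=0$, and apply \eqref{eq:linear}. This proves (ii). Finally, \eqref{eq:dual} and Assumption~\ref{as:f} give
\begin{align*}
\Tcal(F)=b+e^{-b}-1+\frac\gamma6\sN(F-b)^3+\Ocal(\kappa a^4).
\end{align*}
Here $b+e^{-b}-1=\Ocal(\kappa^2a^4)$. By \eqref{eq:swap} and Step~2, $\sN(F-b)^3=\sK\Delta^3+\Ocal((1+\kappa)a^4)$. Now \eqref{eq:linear} proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}
Bounded Lipschitz functions are dense in $L^2(\hat p)$. So it suffices to bound $\EE[N\phi(x_n)]$ for such a function $\phi$ with $\|\phi(x_n)\|\leq1$.

\paragraph{Step 1: express the covariance through Hessians.}
For $m\in\RR^d$ and bounded measurable $g$, define
\begin{align*}
\sK_tg(m)\coloneqq\frac{\sN\big[g(m+a_t\xi)e^{V_{t+1}(m+a_t\xi)}\big]}{\sN e^{V_{t+1}(m+a_t\xi)}},
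\end{align*}
so that $\EE_tg(x_{t+1})=\sK_tg(m_t)$. The tilted distributions of $m+a_t\xi$ form an exponential family in $m$. Hence $\sK_tg$ is smooth, and for every vector $e$,
\begin{align}\label{eq:diff1}
e\cdot\nabla\sK_tg=a_t^{-1}\Cov(g,e\cdot\hat\xi),\qquad e^\top(\nabla^2\sK_tg)e=a_t^{-2}\Cov\big(g,(e\cdot\hat\xi)^2\big).
\end{align}
The covariances and the centering of $\xi$ refer to the tilted distribution at $m$. If $g$ is also Lipschitz, differentiating the definition directly gives
\begin{align}\label{eq:diff2}
\nabla\sK_tg=\sK_t\nabla g+\Cov(g,\nabla V_{t+1}).
\end{align}
By \eqref{eq:diff1} and Lemma~\ref{lem:step}(i), for bounded scalar or vector-valued $g$,
\begin{align}\label{eq:diff3}
a_t^2|\nabla\sK_tg|^2\leq4\big(\sK_t|g|^2-|\sK_tg|^2\big).
\end{align}

Put $\phi_n=\phi$, $\bar\phi_t=\sK_t\phi_{t+1}$ and $\phi_t=\bar\phi_t\circ\mu_t$. All of these are bounded and Lipschitz. The sequence $\phi_t(x_t)$ is a martingale with $\|\phi_t\|\leq1$. Its conditional variances $s_t^2=\EE_t(\phi_{t+1}-\phi_t)^2$ satisfy $\sum_t\EE s_t^2\leq1$. We regard $\bar v_t=\sK_t\nabla V_{t+1}$ as a function of $m$. Unless an argument is shown, functions of $m$ with index $t$, and their derivatives, are evaluated at $m_t$.

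Let $H_t=\nabla^2\bar\phi_t$. By \eqref{eq:diff1}, \eqref{eq:diff3} and Lemma~\ref{lem:step}(i),
\begin{align}\label{eq:basic}
a_t|\nabla\bar\phi_t|\leq2s_t,\qquad a_t^2|H_t|\leq Cs_t,\qquad a_t|\nabla\bar v_t|\leq2\omega_t.
\end{align}
Since $\ell_t=a_t\bar v_t\cdot\hat\xi_t$, \eqref{eq:diff1} also gives
\begin{align}\label{eq:target}
|\EE[N\phi(x_n)]|=\Big|\sum_ta_t^4\,\EE[\bar v_t^\top H_t\bar v_t]\Big|\leq a^2\sum_ta_t^2\big|\EE[\bar v_t^\top H_t\bar v_t]\big|.
\end{align}
We will bound the last sum by $C\sqrt{1+\kappa}(1+S)$.

\paragraph{Step 2: prove a weighted second-derivative estimate.}
Define $z_t=\nabla\phi_t+\phi_t\nabla V_t$ for $t\geq1$. Put $\bar z_t=\sK_tz_{t+1}$, and let $\Gamma_t=\nabla\bar z_t$ be its Jacobian. By \eqref{eq:diff2},
\begin{align*}
\bar z_t=\nabla\bar\phi_t+\bar\phi_t\bar v_t,\qquad\Gamma_t=H_t+\bar v_t\nabla\bar\phi_t^\top+\bar\phi_t\nabla\bar v_t.
\end{align*}
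So \eqref{eq:basic} gives $a_t|\bar z_t|\leq2s_t+a_t|\phi_t|$ and $a_t|\Gamma_t-H_t|\leq2s_t+2|\phi_t|\omega_t$. Using \eqref{eq:energy}, Cauchy--Schwarz and $a_t,\omega_t\leq1$, we obtain
\begin{align}\label{eq:three}
\sum_ta_t^2\|\bar z_t\|^2\leq8+2S,\qquad\sum_ta_t^2\,\EE|\Gamma_t-H_t|\leq C\sqrt S,\qquad\sum_ta_t^4\,\EE|\Gamma_t|^2\leq C(1+S).
\end{align}
For $1\leq t<n$, \eqref{eq:adjoint} gives $z_t(x_t)=J_t^\top(\bar z_t+\phi_t\iota_t)$, and so $\|z_t\|\leq\|\bar z_t\|+\eta_t$. Let $R_t=\sum_{s=t}^{n-1}a_s^2\leq S$, with $R_n=0$. By \eqref{eq:diff3} and a shift of the index,
\begin{align*}
\frac14\sum_tR_{t+1}a_t^2\,\EE|\Gamma_t|^2
&\leq\sum_tR_{t+1}\big(\|z_{t+1}\|^2-\|\bar z_t\|^2\big)
\leq\sum_t\Big(R_t(\|\bar z_t\|+\eta_t)^2-R_{t+1}\|\bar z_t\|^2\Big)\\
&\leq\sum_ta_t^2\|\bar z_t\|^2+2S\sum_t\eta_t\|\bar z_t\|+SD.
\end{align*}
By \eqref{eq:three}, $\sum_t\eta_t\|\bar z_t\|\leq C\kappa\sqrt{S(1+S)}$. Since $R_t=R_{t+1}+a_t^2$, the last bound in \eqref{eq:three} now yields
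\begin{align}\label{eq:weighted}
\sum_tR_ta_t^2\,\EE|\Gamma_t|^2\leq C(1+\kappa)(1+S)^2.
\end{align}

\paragraph{Step 3: construct a tangent vector that tracks the value gradient.}
Let $\theta_t=a_t^2/R_t\in(0,1]$. Starting from $y_0=0$, define
\begin{align*}
\bar y_t=J_ty_t,\qquad k_t=\theta_t(\bar v_t-\bar y_t),\qquad y_{t+1}=\bar y_t+k_t.
\end{align*}
These three vectors are functions of $x_{0:t}$. By induction, $|\bar y_t|\leq|y_t|\leq1$. Put $\Psi_t=\EE[|y_t|^2-2y_t\cdot v_t]$, so that $\Psi_0=0$ and $\Psi_n\geq-1$. Conditioning on $x_{0:t}$ gives
\begin{align*}
\Psi_{t+1}=\|y_{t+1}-\bar v_t\|^2-\|\bar v_t\|^2=(1-\theta_t)^2\|\bar y_t-\bar v_t\|^2-\|\bar v_t\|^2.
\end{align*}
On the other hand, \eqref{eq:adjoint} gives
\begin{align*}
\Psi_t\geq\EE\big[|\bar y_t|^2-2\bar y_t\cdot(\bar v_t+\iota_t)\big]\geq\|\bar y_t-\bar v_t\|^2-\|\bar v_t\|^2-2\EE|\iota_t|.
\end{align*}
Subtract, use $1-(1-\theta_t)^2\geq\theta_t$, and sum over $t$. By \eqref{eq:energy},
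\begin{align}\label{eq:track}
\sum_t\theta_t\|\bar v_t-\bar y_t\|^2\leq\Psi_0-\Psi_n+2\sum_t\EE|\iota_t|\leq3.
\end{align}

\paragraph{Step 4: integrate by parts along this vector.}
Define a martingale by $I_0=0$ and
\begin{align*}
I_{t+1}=I_t+a_t^{-1}k_t\cdot\hat\xi_t-y_{t+1}\cdot(v_{t+1}-\bar v_t).
\end{align*}
We claim that, for $0\leq t<n$ and every bounded $\psi\in C^1(\RR^d)$ with bounded gradient,
\begin{align}\label{eq:ibp}
\EE[\bar y_t\cdot\nabla\psi(m_t)]=\EE[\psi(m_t)I_t].
\end{align}
Both sides vanish for $t=0$. Assume the claim at time $t\leq n-2$, and let $g=\psi\circ\mu_{t+1}$, which is bounded and Lipschitz. Then
\begin{align*}
\EE[\bar y_{t+1}\cdot\nabla\psi(m_{t+1})]
&=\EE[y_{t+1}\cdot\nabla g(x_{t+1})]\\
&=\EE\big[(\bar y_t+k_t)\cdot\nabla\sK_tg(m_t)\big]-\EE\big[g(x_{t+1})\,y_{t+1}\cdot(v_{t+1}-\bar v_t)\big]\\
&=\EE[g(x_{t+1})I_{t+1}].
\end{align*}
The second line is \eqref{eq:diff2}. In the third line, we apply the induction hypothesis to $\sK_tg$ for the term with $\bar y_t$, and \eqref{eq:diff1} for the term with $k_t$. This proves \eqref{eq:ibp}.

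By Lemma~\ref{lem:step}(i), $\|I_{t+1}-I_t\|^2\leq8\|k_t\|^2/a_t^2+2\EE\omega_t^2$. Note that $R_t\theta_t^2/a_t^2=\theta_t$. Orthogonality, \eqref{eq:track} and \eqref{eq:energy} therefore give
\begin{align}\label{eq:I}
\sum_ta_t^2\|I_t\|^2\leq\sum_tR_t\|I_{t+1}-I_t\|^2\leq8\sum_t\theta_t\|\bar v_t-\bar y_t\|^2+6S\leq24+6S.
\end{align}

\paragraph{Step 5: combine the estimates.}
The function $\psi_t(m)=\bar v_t(m)\cdot\bar z_t(m)$ is smooth and bounded, and its gradient is bounded by \eqref{eq:diff3}. The product rule gives
\begin{align*}
\bar v_t^\top H_t\bar v_t=\underbrace{\bar v_t^\top(H_t-\Gamma_t)\bar v_t}_{(a)}+\underbrace{\bar v_t^\top\Gamma_t(\bar v_t-\bar y_t)}_{(b)}+\underbrace{\bar y_t\cdot\nabla\psi_t}_{(c)}-\underbrace{\bar z_t^\top(\nabla\bar v_t)\bar y_t}_{(d)}.
\end{align*}
We bound the contribution of each term to the last sum in \eqref{eq:target}. By \eqref{eq:three}, term $(a)$ contributes at most $C\sqrt S$. By \eqref{eq:weighted} and \eqref{eq:track}, term $(b)$ contributes at most
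\begin{align*}
\Big(\sum_tR_ta_t^2\,\EE|\Gamma_t|^2\Big)^{1/2}\Big(\sum_t\theta_t\|\bar v_t-\bar y_t\|^2\Big)^{1/2}\leq C\sqrt{1+\kappa}\,(1+S).
\end{align*}
By \eqref{eq:ibp}, \eqref{eq:three} and \eqref{eq:I}, term $(c)$ contributes at most $\sum_ta_t^2\|\bar z_t\|\|I_t\|\leq C(1+S)$. By \eqref{eq:basic}, \eqref{eq:three} and \eqref{eq:energy}, term $(d)$ contributes at most $2\sum_ta_t\|\bar z_t\|\|\omega_t\|\leq C\sqrt{1+S}$. Substituting these four bounds into \eqref{eq:target} proves the lemma.\qed

\end{document}
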